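\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{\normalsize\bfseries ROOT--$\cN$ ESTIMATION OF SEPARABLE AUTOREGRESSIVE COX PROCESSES WITH UNKNOWN INNOVATION LAW: THE ROLE OF THE LATTICE DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Cox process on $\mathbb{Z}^d$ whose Hilbert--valued log--intensity is a separable first order autoregression with unknown innovation law. The data are $\cN$ cell counts attached to a common eigenvector of the autocorrelation operators. For $d\ge2$ we construct a root--$\cN$ consistent, asymptotically normal estimator of the corresponding eigenvalues, however small the mean count. The innovations must be nondegenerate, with known bounds on their exponential moments, and the eigenvalues must keep a known distance from $0$ and $\pm1$. For $d=2$ a countable set of parameters is excluded. For $d=1$ the conclusion is false. At low intensity, and for bounded innovations of infinite support, the semiparametric Fisher information is zero at almost every parameter value, although it is positive at the algebraic ones.
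\end{abstract}

\section{Introduction}

Cox processes \cite{Cox} describe point patterns whose clustering is caused by a random environment. The usual choice is the log--Gaussian model \cite{MSW}. In it, the logarithm of the pair correlation function equals the covariance of the log--intensity, which can therefore be fitted by second order methods (see \cite{WG}, and \cite{PV} for latent autoregressions). Non--Gaussian linear log--intensities are also available as models \cite{HPJ}, but their pair correlation depends on the whole law of the noise. The moment methods of \cite{Zeger} and \cite{DDW} do not need this law, but they estimate the correlation of the intensity, not of its logarithm.

No such difficulty arises for a linear process that is observed directly. Hannan \cite{Hannan} showed that Whittle's estimator is root--$\cN$ consistent and asymptotically normal without Gaussianity. Fr\'{\i}as, Torres-Signes and Ruiz-Medina \cite{FTR} took this approach to Cox processes with a Hilbert--valued linear log--intensity, their main example being the spatial autoregressive Hilbertian model SAR$\mathcal{H}$(1) of \cite{RM}. They give a strong consistency theorem with no Gaussian assumption. Their periodogram, however, is computed from the log--intensity, which is latent. This leaves open whether Hannan's conclusion holds for the counts themselves.

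The closest semiparametric results that we know concern other observation schemes. In \cite{DAW} an integer--valued autoregression is observed directly. In \cite{DST} and \cite{GLL} a Markov chain is observed with additive noise. Poisson sampling is of neither kind, since no function of a Poisson count is unbiased for the logarithm of its mean.

This paper treats the separable model, which is the one simulated in \cite{FTR}. We assume that the eigenvalues to be estimated keep a known distance from $0$ and $\pm1$, and that the innovations are nondegenerate with known exponential moment bounds. The answer depends on the dimension of the lattice.
\begin{itemize}
\item For $d\ge2$, root--$\cN$ asymptotically normal estimation is possible at any fixed intensity level. Countably many parameters are excluded when $d=2$, and none when $d\ge3$ (Theorem \ref{th1}).
\item For $d=1$, with bounded innovations and low intensity, every estimator misses the root--$\cN$ rate outside a meagre set of models (Theorem \ref{th2}).
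\end{itemize}

The reason can be described informally. Ratios of product densities follow a single--index model, with an unknown link and a discrete design. A change in the parameter can be imitated by a rough change in the link. An oscillation of the link at frequency $\omega$ is felt at up to about $(\log\omega)^d$ sites, and each site multiplies the evidence against it by a constant. For $d\ge2$ the product beats every power of $\omega$, so the data force the link to be smooth. For $d=1$ it is only a power of $\omega$, and a small one at low intensity.

Several tools are borrowed. The estimator is a minimum distance estimator with an unknown function, as in \cite{Ichimura} and \cite{AC}. Counting the sites that feel a frequency is Erd\H{o}s's method for Bernoulli convolutions (see \cite{PSS}), and the countability argument is Pisot's \cite{Pisot}. Impossibility through vanishing information follows \cite{Chamberlain}, and the differentiated filter is standard for hidden Markov models \cite{LM}.

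Section \ref{s2} describes the model and its product densities. Section \ref{s3} constructs the estimator and proves asymptotic normality. Section \ref{s4} treats $d=1$. Two examples and some concluding remarks follow. Three auxiliary lemmas are proved in the Appendix.

\section{Cox processes driven by a separable autoregressive log--intensity}\label{s2}

Let $\mathcal{H}$ be a real separable Hilbert space, and let $L_1,\dots,L_d$ be commuting self--adjoint operators on $\mathcal{H}$ of norm less than one. Given independent, identically distributed innovations $\boldsymbol{\epsilon}_z$, the log--intensity is
\[
\varkappa_z=\sum_{j\in\mathbb{N}_0^d}L_1^{j_1}\cdots L_d^{j_d}\boldsymbol{\epsilon}_{z-j},\qquad z\in\mathbb{Z}^d .
\]
For $d=2$ this is the SAR$\mathcal{H}$(1) model with $L_3=-L_1L_2$. As in \cite{FTR}, a Cox process is attached to a test function $\varphi\in\mathcal{H}$. We take $\varphi$ with $L_i\varphi=\theta_i\varphi$ for all $i$. Writing $\theta^j=\theta_1^{j_1}\cdots\theta_d^{j_d}$ and $\eps_z=\langle\boldsymbol{\epsilon}_z,\varphi\rangle$, we have
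\begin{equation}\label{model}
X_z=\langle\varkappa_z,\varphi\rangle=\sum_{j\in\mathbb{N}_0^d}\theta^j\eps_{z-j}.
\end{equation}
Given $X$, the cell counts $N_z$ are independent Poisson variables with means $e^{X_z}$. They are observed on $\{1,\dots,n\}^d$, and $\cN=n^d$. The parameter $\theta$ determines the correlation function $\prod_i\theta_i^{|z_i|}$ of $X$.

\medskip
\noindent\textbf{Assumption A1}. For known $0<\gamma_0<\gamma<1$, the parameter $\theta$ is an interior point of $\Theta=\{\vt\in\mathbb{R}^d:\gamma_0\le|\vt_i|\le\gamma\text{ for all }i\}$.

\medskip
\noindent\textbf{Assumption A2}. The law $F$ of $\eps_0$ is not a point mass, and $Ee^{p|\eps_0|}\le b(p)$ for all $p>0$, where $b$ is a known finite function.

\begin{remark}
The innovations need not be centered, so the mean count can be arbitrarily small. They need not have a density. Only (\ref{model}) is used below, so the generalized white noise innovations of \cite{FTR} are allowed.
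\end{remark}

\subsection{Product densities}

A \emph{configuration} is a finitely supported map $k:\mathbb{Z}^d\to\mathbb{N}_0$. Put $|k|=\sum_zk_z$, let $\delta_z$ be a single point at $z$, and let $e_i$ be the $i$th unit vector. Distances between sites are taken in the maximum norm. With $(x)_l=x(x-1)\cdots(x-l+1)$, put $(N)_k=\prod_z(N_z)_{k_z}$. If $K(u)=\log Ee^{u\eps_0}$, the product densities are
\[
\rho(k)=E(N)_k=Ee^{\sum_zk_zX_z}=\exp\sum_jK(t_j(k)),\qquad t_j(k)=\sum_{z\ge j}k_z\theta^{z-j}.
\]
Let $k,k'$ have entries at most $M$ and supports at distance $D$. Then, with $C$ depending only on $M,d,\gamma,b$,
\begin{equation}\label{mom}
|\log\rho(k)|\le C|k|,\qquad
\Big|\log\frac{\rho(k+k')}{\rho(k)\rho(k')}\Big|\le C|k||k'|\gamma^{D}.
\end{equation}
Indeed, the $t_j$ are bounded, and on bounded sets $|K(t)|\le C|t|$ and $|K(t+t')-K(t)-K(t')|\le C|tt'|$. It remains to sum over $j$.

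For $k$ supported in $\mathbb{N}_0^d\setminus\{0\}$, define its \emph{index} $k(\theta)=\sum_zk_z\theta^z$. The variables $X_z-\theta^zX_0$, $z\in\mathbb{N}_0^d$, do not involve the innovations $\eps_j$ with $j\le0$, so they are jointly independent of $X_0$. Hence
\begin{equation}\label{link}
\rho(k+\delta_0)=R(k(\theta))\,\rho(k),\qquad R(u)=\frac{Ee^{(1+u)X_0}}{Ee^{uX_0}} .
\end{equation}
The \emph{link} $R$ is smooth. On a compact interval each of its derivatives is bounded uniformly under A1--A2. Also $R'>0$, because $\log Ee^{uX_0}$ has a positive second derivative.

\section{Root--$\cN$ estimation of the spatial correlation structure}\label{s3}

In this section $d\ge2$. We fit (\ref{link}) in a norm that is very sensitive to oscillations of the link.

\subsection{The estimator}

Fix integers $M\ge16/\gamma_0^2$ and $C_1\ge2/\log(1/\gamma)$, and put $c_1=1/(4d\log(1/\gamma_0))$. Let $\cK$ be the set of configurations supported in $\mathbb{N}_0^d\setminus\{0\}$ with entries at most $M$. Their indices lie in $I=[-M(1-\gamma)^{-d},M(1-\gamma)^{-d}]$. At each level $m\ge1$ we use bases to fix the position of the index, and blocks to fix a frequency.

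A \emph{base} of level $m$ is a $k\in\cK$ supported in $\{2je_2:1\le j\le C_1m\}$. There are $(M+1)^{C_1m}$ of them. The greedy expansion in powers of $\vt_2^2$ shows that
\begin{equation}\label{dense}
\min_{k\text{ base of level }m}|u-k(\vt)|\le e^{-4m},\qquad u\in[0,1],\ \vt\in\Theta .
\end{equation}

Let $\Theta_m$ be an $m^{-6}$--net of $\Theta$ with $O(m^{6d})$ points, and let $\Omega_m=m^{-6}e^m\mathbb{Z}\cap[e^{m-1},e^{m+3}]$. A site $z\in[c_1m,C_1m]^d$ is \emph{active} for $(\vt,\omega)\in\Theta_m\times\Omega_m$ if
\[
\omega|\vt^z|\le m\quad\text{and}\quad\cos(l_z\omega\vt^z)\le-1/4\ \text{ for some }l_z\in\{1,\dots,M\}.
\]
Let $A$ and $\ell$ be integers, to be fixed below. For each pair $(\vt,\omega)$ for which it is possible, choose one set $B$ of $Am$ active sites at mutual distances at least $\ell$. Call it a \emph{block} of level $m$, and put $\zeta_z=\exp(-il_z\omega\vt^z)$. The number of blocks is at most polynomial in $m$.

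A set $S\subset B$, of cardinality $\#S$, is identified with the configuration $\sum_{z\in S}l_z\delta_z$. For $\tau\in(0,1)$ let $c_S=\prod_{z\in S}\tau\zeta_z$. For a base $k$ and a block $B$ of the same level, and $W\subset B$, define
\[
\Phi_W=\sum_{W\subset S\subset B}c_S(N)_{k+S}
=c_W(N)_{k+W}\prod_{z\in B\setminus W}\big(1+\tau\zeta_z(N_z)_{l_z}\big).
\]
For a statistic $\Phi$ with translates $\Phi^x$, $x\in\mathbb{Z}^d$, put
\[
\nu(\Phi)=(E|\Phi|^2)^{1/2}+\Big(\sum_x|\mathrm{Cov}(\Phi,\Phi^x)|\Big)^{1/2}.
\]
Since $\mathrm{Re}\,\zeta_z\le-1/4$, the terms of $\Phi_W$ cancel strongly.

\begin{lemma}\label{l1}
There are $\tau,\ell,c_2,C_2>0$, depending only on $d,\gamma_0,\gamma,b$, such that for every $A$, and all $m,k,B,W$,
\[
\nu(\Phi_W)+\nu(N_0\Phi_W)\le C_A\exp\big(C_2(m+\#W)-c_2Am\big).
\]
\end{lemma}

Fix these constants and put $\eta_m=\gamma^{c_1m/4}$. By (\ref{mom}) there is $a\ge3$ such that $\rho(k)\ge e^{-(a-3)m}$ for all bases of level $m$, uniformly under A1--A2. Choose the integer $A$, and then an integer $s\ge2$, so that
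\begin{equation}\label{const}
c_2A\ge a+C_2+C_1\log(M+1)+2,\qquad \eta_m^s(1+3e^{C_2})^{Am}\le1 .
\end{equation}
Write $[U]=\min(\#U,s)$. For a function $g$ on $\cK$, let $\cA g$ be the sequence with the following coordinates.
\begin{itemize}
\item[(T1)] $\exp(-r(k)^{d+1})\,g(k)$ for each $k\in\cK$, where $[0,r(k)]^d$ is the smallest such cube containing the support of $k$.
\item[(T2)] $e^{am}\eta_m^{[U]}\sum_{U\subset S\subset B}c_S\,g(k+S)$ for each level $m$, each base $k$ and block $B$ of that level, and each $U\subset B$.
\end{itemize}
Let $\cA_ng$ keep the coordinates with $r(k)\le\sqrt n$ in (T1) and with $2C_1m\le\sqrt n$ in (T2), and set the others to zero. The space $\ell^2$ of complex sequences is regarded as a real Hilbert space, with norm $\|\cdot\|$.

Let $\widehat\rho(k)$ be the average of the translates of $(N)_k$ by $x\in\{1,\dots,n-\lceil\sqrt n\rceil\}^d$. Let $\mathcal{Q}$ be the ball of $C^{s+2}(I)$ centered at zero whose radius exceeds by one the supremum of $\|R\|_{C^{s+2}(I)}$ under A1--A2. Put
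\[
f_{\vt,Q}(k)=Q(k(\vt)),\qquad
G_\cN(\vt,Q)=\cA_n\big(\widehat\rho(\cdot+\delta_0)-\widehat\rho\,f_{\vt,Q}\big).
\]
The estimator $(\widehat\theta_\cN,\widehat Q_\cN)$ is any measurable point of $\Theta\times\mathcal{Q}$ with
\begin{equation}\label{est}
\|G_\cN(\widehat\theta_\cN,\widehat Q_\cN)\|\le\inf_{\Theta\times\mathcal{Q}}\|G_\cN\|+1/\cN .
\end{equation}
It depends only on the counts and on $\gamma_0,\gamma,b$.

\subsection{Asymptotic normality}

\begin{theorem}\label{th1}
Let $d\ge2$. There is a countable set $\mathcal{E}\subset\Theta$, not depending on $F$, such that under A1--A2, for $\theta\notin\mathcal{E}$, the vector $\sqrt\cN(\widehat\theta_\cN-\theta)$ converges in distribution to a centered Gaussian vector. For $d\ge3$, $\mathcal{E}$ is empty. For $d=2$, it contains only points at which $\log|\theta_1|/\log|\theta_2|$ is rational.
\end{theorem}

The proof uses two further lemmas and a regularity estimate. For $f:\cK\to\mathbb{R}$ and $V\subset B$, let $\Delta_Vf(k)=\sum_{S\subset V}(-1)^{\#(V\setminus S)}f(k+S)$. M\"obius inversion gives
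\begin{equation}\label{mob}
f(k+S)=\sum_{V\subset S\setminus U}\Delta_Vf(k+U),\qquad U\subset S\subset B .
\end{equation}
Let $|f|_*$ be the least constant that bounds $|f|$ and satisfies
\[
|\Delta_Vf(k+U)|\le|f|_*\,2^{\#V}\eta_m^{2[V]}
\]
for all levels, bases, blocks and disjoint $U,V\subset B$. Adding one site of a block changes $k(\vt)$, and its first two derivatives in $\vt$, by $O(\eta_m^2)$. Apply the mean value theorem to $[V]$ of the differences in $\Delta_V$, and bound each of the others by a factor two. This gives
\begin{equation}\label{reg}
|\partial_\vt^\alpha f_{\vt,Q}|_*\le C\|Q\|_{C^{s+2}(I)},\qquad|\alpha|\le2,\ \vt\in\Theta .
\end{equation}
Put $Tf=\cA(\rho f)$, $\widehat Tf=\cA_n(\widehat\rho f)$ and $\xi_\cN=G_\cN(\theta,R)$.

\begin{lemma}\label{l2}
(i) $\|Tf\|\le C|f|_*$, and $\sup_{|f|_*\le1}\|(\widehat T-T)f\|=O_P(\cN^{-1/2})$.

(ii) Let $f_\cN$ be random, with $|f_\cN|_*\le C$ and $f_\cN(k)\to0$ in probability for each $k$. Then $Tf_\cN=o_P(1)$ and $(\widehat T-T)f_\cN=o_P(\cN^{-1/2})$.

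(iii) $\sqrt\cN\,\xi_\cN$ converges in distribution in $\ell^2$ to a centered Gaussian element.
\end{lemma}

The next lemma supplies blocks at all high frequencies, however large $A$ is. It has no analogue for $d=1$.

\begin{lemma}\label{l3}
There is a set $\mathcal{E}$ as described in Theorem \ref{th1} with the following property. If $\theta\notin\mathcal{E}$, then for all large $m$ and every $\omega\in\Omega_m$ there is a block $B$ of level $m$ with
\[
|\theta^z|\le2m/\omega,\qquad|\zeta_ze^{i\omega l_z\theta^z}-1|\le Cm^{-4},\qquad z\in B .
\]
\end{lemma}

\begin{proposition}\label{p1}
If $\theta\notin\mathcal{E}$, there is $C$ such that, for all real $H\in C^{s+2}(I)$,
\[
\sup_{1/3\le u\le2/3}|H'(u)|\le C\,\|Tf_{\theta,H}\| .
\]
\end{proposition}

\begin{proof}
Put $t=\|Tf_{\theta,H}\|$. Let $\chi$ be smooth, supported in $[1/4,3/4]$, and equal to one on $[1/3,2/3]$. Put $J=\chi H$ and $\Lambda=\|J''\|_\infty<\infty$. Then $|J|,|J'|\le\Lambda$, and it suffices to show $\Lambda\le Ct$.

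Fix a large $m$, a frequency $\omega\in\Omega_m$, and the block $B$ of Lemma \ref{l3}. Then $|S(\theta)|\le Cm^2e^{-m}$ for $S\subset B$. For a base $k$ of level $m$, define
\[
P_kg(u)=\frac1{Z_k}\sum_{S\subset B}c_S\rho(k+S)\,g(u+S(\theta)),\qquad
Z_k=\sum_{S\subset B}\tau^{\#S}\rho(k+S).
\]
This is a convolution with a complex measure of total variation one, and $Z_k\ge\rho(k)\ge e^{-(a-3)m}$. We show that $P_0J$ is small, and that $P_0$ almost preserves frequencies near $\omega$.

\emph{Step 1.} Apply (\ref{mob}) to $f_{\theta,\chi}$:
\[
Z_kP_kJ(k(\theta))=\sum_{U\subset B}\Delta_Uf_{\theta,\chi}(k)\sum_{U\subset S\subset B}c_S\rho(k+S)f_{\theta,H}(k+S).
\]
By (T2) the inner sum has modulus at most $te^{-am}\eta_m^{-[U]}$. By (\ref{const}),
\[
\sum_{U\subset B}2^{\#U}\eta_m^{[U]}\le\sum_{r<s}(2Am\eta_m)^r+3^{Am}\eta_m^s\le C .
\]
With (\ref{reg}) we obtain $|P_kJ(k(\theta))|\le Ce^{-3m}t$.

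\emph{Step 2.} We replace $P_k$ by $P_0$. By Lemma \ref{l1} and (\ref{const}), both
\[
\sum_Sc_S\rho(k+S)=E\Phi_\emptyset\quad\text{and}\quad
\sum_Sc_S\rho(k+S)S(\theta)=\sum_{z\in B}l_z\theta^zE\Phi_{\{z\}}
\]
are $O(e^{-am})$. So the first order Taylor polynomial of $J$ at $u$ contributes $O(e^{-3m}\Lambda)$ to $P_kJ(u)$, for every base including $k=0$. The Taylor remainder is $O(m^4e^{-2m}\Lambda)$. Bases and blocks are at distance at least $c_1m$, so by (\ref{mom}) the measures defining $P_k$ and $P_0$ differ by $O(m^2\gamma^{c_1m})$ in total variation. Hence $\|P_kJ-P_0J\|_\infty\le Ce^{-(2+c)m}\Lambda$ for some $c\in(0,1)$.

The function $P_0J$ vanishes outside $[0,1]$ and has Lipschitz constant at most $\Lambda$. Step 1 and (\ref{dense}) now give
\begin{equation}\label{P0}
\|P_0J\|_\infty\le Ce^{-3m}t+Ce^{-(2+c)m}\Lambda .
\end{equation}

\emph{Step 3.} Let $g$ be bounded, with Fourier transform supported within $m^{-6}e^m$ of $\omega$. Bernstein's inequality, applied to $e^{-i\omega u}g(u)$, gives
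\[
|g(u+x)-e^{i\omega x}g(u)|\le m^{-6}e^m|x|\,\|g\|_\infty .
\]
By Lemma \ref{l3}, $c_Se^{i\omega S(\theta)}=\tau^{\#S}(1+O(m^{-3}))$. Thus $\|P_0g-g\|_\infty\le Cm^{-3}\|g\|_\infty$, and $\|g\|_\infty\le2\|P_0g\|_\infty$ for large $m$.

\emph{Step 4.} Take smooth functions $\psi$ and $\psi_1$, supported in $[1,e^2]$ and $[-1,1]$, with $\sum_{m\in\mathbb{Z}}\psi(e^{-m}y)=1$ for $y>0$ and $\sum_{j\in\mathbb{Z}}\psi_1(y-j)=1$. Let $J_{m,\omega}$ be obtained from $J$ by the Fourier multiplier
\[
\psi(e^{-m}y)\,\psi_1\big(m^6e^{-m}(y-\omega)\big).
\]
These multipliers commute with $P_0$, and their kernels are bounded in $L^1$. By Bernstein's inequality and Step 3, $\|J_{m,\omega}''\|_\infty\le Ce^{2m}\|P_0J\|_\infty$.

The function $J$ is the sum of $2\,\mathrm{Re}\sum_{m\ge m_0}\sum_{\omega\in\Omega_m}J_{m,\omega}$ and the convolution of $J$ with a fixed Schwartz kernel at scale $e^{-m_0}$. Therefore (\ref{P0}) yields
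\[
\Lambda\le Ce^{2m_0}\|J\|_\infty+C\sum_{m\ge m_0}m^6\big(e^{-m}t+e^{-cm}\Lambda\big).
\]
Fixing $m_0$ large gives $\Lambda\le C(\|J\|_\infty+t)$. Finally, (T1) and (\ref{dense}) give $\|J\|_\infty\le C(m_1)t+e^{-4m_1}\Lambda$ for every $m_1$. Take $m_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Consistency.} We have
\begin{equation}\label{G}
G_\cN(\vt,Q)=\xi_\cN-\widehat T(f_{\vt,Q}-f_{\theta,R}).
\end{equation}
By (\ref{est}), (\ref{reg}), Lemma \ref{l2} and (T1), $\widehat Q_\cN(k(\widehat\theta_\cN))\to R(k(\theta))$ in probability for each $k\in\cK$. Every subsequence has a further subsequence along which this holds almost surely for all $k$. The set $\Theta\times\mathcal{Q}$ is relatively compact in $\Theta\times C^1(I)$, and any limit point $(\vt,Q)$ satisfies $Q(k(\vt))=R(k(\theta))$ on $\cK$. Comparing $k+\delta_{re_i}$ with $k$, as $r\to\infty$,
\begin{equation}\label{id}
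\big(Q'(k(\vt))+o(1)\big)\vt_i^r=\big(R'(k(\theta))+o(1)\big)\theta_i^r .
\end{equation}
If $Q'(k(\vt))$ vanished for all $k$, then $Q$ would be constant on $[0,1]$ by (\ref{dense}). This would give $R(\theta_2^2)=R(0)$, contrary to $R'>0$. So by (\ref{id}) each sequence $(\vt_i/\theta_i)^r$ has a finite nonzero limit, which forces $\vt=\theta$. Then (\ref{id}) gives $Q'(k(\theta))=R'(k(\theta))$ for all $k$. Hence $(\vt,Q)=(\widehat\theta_\cN,\widehat Q_\cN)$ satisfies, in probability,
\begin{equation}\label{cons}
\vt\to\theta,\quad(Q-R)(k(\theta))\to0,\quad(Q-R)'(k(\theta))\to0\qquad(k\in\cK).
\end{equation}

\emph{Separation of the parameter from the link.} For $v\in\mathbb{R}^d$ put $D_v(k)=R'(k(\theta))\,v\cdot\nabla k(\theta)$. Let $\mathcal{V}$ be the closure in $\ell^2$ of $\{Tf_{\theta,H}:H\in C^{s+2}(I)\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal{V}^\perp$. We claim that $v\mapsto\Pi TD_v$ is injective.

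Suppose $Tf_{\theta,H_j}\to TD_v$. By (T1), $H_j(k(\theta))\to D_v(k)$ for each $k$. By Proposition \ref{p1}, the $H_j$ are uniformly Lipschitz on $[1/3,2/3]$. Fix $k$ with $1/3<k(\theta)<2/3$. Then $D_v(k+\delta_{re_i})-D_v(k)=O(|\theta_i|^r)$ as $r\to\infty$. Direct computation, on the other hand, gives
\[
D_v(k+\delta_{re_i})-D_v(k)=R'(k(\theta)+\theta_i^r)\,rv_i\theta_i^{r-1}+O(|\theta_i|^r).
\]
So $v_i=0$ for every $i$, which proves the claim.

\emph{Limit distribution.} Let $(\vt,Q)$ be any random sequence in $\Theta\times\mathcal{Q}$ satisfying (\ref{cons}), and put $v=\vt-\theta$. By (\ref{reg}), in the norm $|\cdot|_*$,
\[
f_{\vt,Q}-f_{\theta,R}=f_{\theta,Q-R}+D_v+v\cdot\nabla_\theta f_{\theta,Q-R}+O(|v|^2).
\]
Hence (\ref{G}) and Lemma \ref{l2} give
\begin{equation}\label{exp}
G_\cN(\vt,Q)=\xi_\cN-TD_v-Tf_{\theta,Q-R}+o_P(|v|+\cN^{-1/2}).
\end{equation}
Let $\widehat v=\widehat\theta_\cN-\theta$. Apply $\Pi$ to (\ref{exp}) at the estimator. By the claim, $\widehat v=O_P(\cN^{-1/2})$, and then
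\[
\|\Pi(\xi_\cN-TD_{\widehat v})\|\le\inf\|G_\cN\|+o_P(\cN^{-1/2}).
\]

Let $v^*$ minimize $\|\Pi(\xi_\cN-TD_v)\|$. It is a fixed continuous linear function of $\xi_\cN$. The sequence $\sqrt\cN(\mathrm{Id}-\Pi)(\xi_\cN-TD_{v^*})$ is tight in $\mathcal{V}$. So for each $\delta>0$ there are finitely many $H_j$ such that, with probability at least $1-\delta$, it lies within $\delta$ of some $Tf_{\theta,H_j}$. The pairs $(\theta+v^*,R+H_j/\sqrt\cN)$ satisfy (\ref{cons}), and belong to $\Theta\times\mathcal{Q}$ with probability tending to one. Inserting them in (\ref{exp}) gives
\[
\inf\|G_\cN\|\le\|\Pi(\xi_\cN-TD_{v^*})\|+o_P(\cN^{-1/2}).
\]
By the last two displays and Pythagoras' theorem, $\|\Pi TD_{\widehat v-v^*}\|^2=o_P(1/\cN)$. Thus $\widehat v=v^*+o_P(\cN^{-1/2})$, and Lemma \ref{l2}(iii) completes the proof.
\end{proof}

\section{Failure of the root--$\cN$ rate in one dimension}\label{s4}

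Now let $d=1$. Let $\mathcal{F}$ be the set of laws on $[-\bar\eps,\bar\eps]$, with the total variation metric. Let the counts have conditional means $\lambda e^{X_z}$, with $\lambda$ known.

\begin{theorem}\label{th2}
There is $\lambda_0>0$, depending only on $\gamma$ and $\bar\eps$, such that the following holds for $0<\lambda\le\lambda_0$.

(i) For Lebesgue almost every $\theta\in\Theta$, every $F\in\mathcal{F}$ with infinite support, and every $\delta>0$, there are $t_0>0$ and a bounded $h$ with $\int h\,dF=0$ such that the Fisher information of $(N_1,\dots,N_n)$ along the path $t\mapsto(\theta+t,(1+th)F)$ is at most $\delta^2n$, for all $n$ and all $|t|\le t_0$.

(ii) For any estimators $\widetilde\theta_n$, the set of $(\theta,F)$ at which $\sqrt n(\widetilde\theta_n-\theta)$ is bounded in probability is meagre in the complete metric space $\Theta\times\mathcal{F}$.
\end{theorem}

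\begin{remark}
The factor $\lambda$ can be absorbed by adding $\prod_i(1-\theta_i)\log\lambda$ to the innovations. So for $d\ge2$, in the same model, Theorem \ref{th1} gives an estimator for which the set in (ii) has a meagre \emph{complement}.
\end{remark}

\begin{proof}
Put $\sigma=\sqrt\gamma$. Choose an integer $p$ such that $\Gamma=2e^2(p+1)^2$ satisfies $\sigma^p\Gamma\le1/2$, and let $\beta=\max(2\Gamma,e^{2\bar\eps+1})$. Let $\cP$ be the set of polynomials $P(x)$ with nonnegative integer coefficients. Write $|P|=P(1)$ and $P^-=P-x^{\deg P}$. For $f:\cP\to\mathbb{R}$ define
\[
\|f\|_\cP=\sup_{P\ne0}\frac{|f(P)-f(P^-)|}{\sigma^{\deg P}\beta^{|P|}} .
\]
If $f(0)=0$, telescoping gives $|f(P)|\le2\beta^{|P|}\|f\|_\cP$. Let $K_t$ be the cumulant generating function of $(1+th)F$, let $\theta_t=\theta+t$, and put
\[
\mathcal{D}_t(P)=\frac{d}{dt}K_t(P(\theta_t)).
\]

\emph{Step 1. The information is at most $Cn\|\mathcal{D}_t\|_\cP^2$, with $C$ independent of $h$.} Put $\bar x=\bar\eps/(1-\gamma)$, so that $|X_z|\le\bar x$, and put $\bar\lambda=\lambda e^{\bar x}$. Let $\pi_z$ be the law of $X_z$ given $N_1,\dots,N_{z-1}$ at the parameter $t$. Define
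\begin{gather*}
\Psi_z(u)=\int e^{uy}\pi_z(dy),\\
\Xi_z(u)=\int e^{(u+N_z)y-\lambda e^y}\pi_z(dy)=\sum_{l\ge0}\frac{(-\lambda)^l}{l!}\Psi_z(u+N_z+l).
\end{gather*}
The conditional probability of the observed $N_z$ is $\lambda^{N_z}\Xi_z(0)/N_z!$. By Bayes' formula,
\[
\Psi_{z+1}(u)=e^{K_t(u)}\,\Xi_z(\theta_tu)/\Xi_z(0).
\]

Let $w_l(u)$ be the $l$th term of the series divided by $\Xi_z(u)$. Then $\sum_lw_l=1$ and $|w_l|\le e^{\bar\lambda}\bar\lambda^l/l!$. Moreover $|w_l'|\le2\bar x|w_l|$, since $w_l'/w_l$ is the difference of the means of two laws on $[-\bar x,\bar x]$. Using $w_0'=-\sum_{l\ge1}w_l'$, we get
\[
\sum_l\beta^l\|w_l\|_\infty\le e^{(1+\beta)\bar\lambda},\qquad
\sum_l\beta^l\|w_l'\|_\infty\le4\bar xe^{\bar\lambda}(e^{\beta\bar\lambda}-1).
\]

Put $f_z(P)=\frac d{dt}\log\Psi_z(P(\theta_t))$, so that $f_z(0)=0$. The score is the sum of the martingale differences $S_z=\sum_lw_l(0)f_z(N_z+l)$, and
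\[
f_{z+1}(P)=\mathcal{D}_t(P)+\sum_lw_l\big(\theta_tP(\theta_t)\big)f_z(N_z+l+xP)-S_z .
\]
For $P\ne0$ and $j\in\mathbb{N}_0$, the polynomial $j+xP$ has degree $\deg P+1$, and $(j+xP)^-=j+xP^-$. Also $|P(\theta_t)-P^-(\theta_t)|\le\sigma^{\deg P}$. Subtracting the recursions for $P$ and $P^-$ therefore gives
\begin{gather*}
\|f_{z+1}\|_\cP\le\|\mathcal{D}_t\|_\cP+q\beta^{N_z}\|f_z\|_\cP,\\
q=\sigma e^{(1+\beta)\bar\lambda}+8\bar xe^{\bar\lambda}(e^{\beta\bar\lambda}-1).
\end{gather*}
The recursion starts from $f_1(P)=\sum_{j\ge0}\mathcal{D}_t(x^jP)$, for which $\|f_1\|_\cP\le\|\mathcal{D}_t\|_\cP/(1-\sigma)$. Since $\|\mathcal{D}_t\|_\cP$ is bounded for small $t$ (see Step 4), these estimates also justify the termwise differentiation, by induction on $z$.

We have $E[\beta^{2N_z}\mid N_1,\dots,N_{z-1}]\le e^{\beta^2\bar\lambda}$. Choose $\lambda_0$ so small that $qe^{\beta^2\bar\lambda/2}\le(1+\sigma)/2$. Minkowski's inequality gives $\sup_zE\|f_z\|_\cP^2\le C\|\mathcal{D}_t\|_\cP^2$. As $|S_z|\le C\beta^{N_z}\|f_z\|_\cP$, the assertion follows.

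\emph{Step 2. Interpolation.} At $t=0$ we have $\mathcal{D}_0(P)=H_h(P(\theta))+g(P)$, where
\[
H_h(u)=\int h(y)e^{uy-K(u)}F(dy),\qquad g(P)=P'(\theta)K'(P(\theta)).
\]
Here $|K'|\le\bar\eps$, $|K''|\le\bar\eps^2$, $|P(\theta)|\le|P|$ and $|P'(\theta)|\le C|P|$.

The set $\cP_r=\{P:|P|\le r,\ \deg P<pr\}$ has $\binom{pr+r}{r}\le(e(p+1))^r$ elements. Their nonzero differences have at most $pr(\Gamma/2)^r$ complex roots in all. By the Borel--Cantelli lemma, almost every $\theta$ is at distance at least $\Gamma^{-r}$ from these roots for all large $r$. Fix such a $\theta$ in the interior of $\Theta$. The formula for a logarithmic derivative gives
\[
|(P_1-P_2)'(\theta)|\le pr\Gamma^r|(P_1-P_2)(\theta)|,\qquad P_1,P_2\in\cP_r .
\]
So there is $H\in C^1(\mathbb{R})$ with $|H'|\le Cr\Gamma^r$ such that $f(P)=H(P(\theta))+g(P)$ vanishes on $\cP_r$. For $P\in\cP_r$ the quotient defining $\|f\|_\cP$ is zero. For any other $P$, of degree $j$, it is at most
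\[
C\big(r\Gamma^r+j+|P|\big)\sigma^j\beta^{-|P|},
\]
and either $j\ge pr$ or $|P|>r$. By the choice of $p$ and $\beta$, $\|f\|_\cP\to0$ as $r\to\infty$.

\emph{Step 3. Realization by an innovation law.} For $H_1\in C^1(\mathbb{R})$, the function $P\mapsto H_1(P(\theta))$ has seminorm at most $\sup_u\beta^{-|u|}|H_1'(u)|$. Adding a constant to $h$ does not change $H_h'$. So to replace $H$ by some $H_h$, it is enough to show that the functions $\beta^{-|u|}H_h'(u)$, with $h$ bounded, are dense in $C_0(\mathbb{R})$.

Let a finite signed measure $\mu_0$ annihilate them, and put $\mu=\beta^{-|u|}\mu_0$. By Fubini's theorem,
\[
\int\frac{\partial}{\partial u}\big(e^{uy-K(u)}\big)\,\mu(du)=0\qquad\text{for $F$--almost all }y .
\]
The left side is analytic for $|\mathrm{Re}\,y|<\bar\eps+1$. The support of $F$ has an accumulation point there, so the left side vanishes identically. Take $y$ imaginary, and apply Fourier inversion to $\phi e^K$, with $\phi$ smooth and compactly supported. This gives $\int\phi'\,d\mu=0$. Thus $\mu$ is a multiple of Lebesgue measure, and is zero because it is finite. Density follows from the Hahn--Banach theorem.

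\emph{Step 4. Proof of (i).} By Steps 2 and 3, $h$ can be chosen to make $\|\mathcal{D}_0\|_\cP$ arbitrarily small. For this $h$, the functions $K_t'$, $K_t''$ and $\partial_tK_t'$ are uniformly bounded for small $t$. Hence
\[
|\mathcal{D}_t(P)-\mathcal{D}_t(P^-)|\le C_h(\deg P+|P|)\gamma^{\deg P}.
\]
So the quotients defining $\|\mathcal{D}_t\|_\cP$ are uniformly small outside a finite set of polynomials. Each is continuous in $t$, and therefore $\|\mathcal{D}_t\|_\cP\to\|\mathcal{D}_0\|_\cP$ as $t\to0$. Step 1 now gives (i).

\emph{Step 5. Proof of (ii).} The set in question lies in the union, over integers $c\ge1$, of the sets
\[
\mathcal{B}_c=\big\{(\theta,F):\Pr\nolimits_{\theta,F}\big(\sqrt n|\widetilde\theta_n-\theta|\le c\big)\ge3/4\text{ for all }n\big\}.
\]
By Scheff\'e's lemma, the law of $(N_1,\dots,N_n)$ is continuous in $(\theta,F)$ for total variation, so $\mathcal{B}_c$ is closed. If its interior were not empty, it would contain a point covered by (i). Take $\delta=1/(6c)$ and $t=3c/\sqrt n$, with $n$ large. The event $\{\sqrt n|\widetilde\theta_n-\theta|\le c\}$ has probability at least $3/4$ at the start of the path, and at most $1/4$ at $t$. But by the information bound its probability changes by at most $\delta t\sqrt n/2=1/4$. Hence each $\mathcal{B}_c$ is nowhere dense.
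\end{proof}

\begin{remark}
Part (i) fails at every algebraic $\theta$ in the interior of $\Theta$. Write $x$ times the integer minimal polynomial of $\theta$ as $k(x)-k'(x)$, where $k,k'$ are configurations on $\{1,2,\dots\}$. By (\ref{link}), the functional
\[
\rho(k+\delta_0)/\rho(k)-\rho(k'+\delta_0)/\rho(k')
\]
has derivative $R'(k(\theta))\frac{d}{d\theta}(k-k')(\theta)\ne0$ at $t=0$, whatever $h$ is. Its linearization is the mean of a fixed polynomial in finitely many counts. The average of the translates of this polynomial has variance $O(1/n)$ by (\ref{mom}). By the Cram\'er--Rao inequality, the information at $t=0$ is at least $cn$ for large $n$, with $c>0$ independent of $h$.
\end{remark}

\section{Examples}

\noindent\emph{Example 1}. Let $d=2$ and $\theta_1,\theta_2>0$. By (\ref{link}), the logarithm of the pair correlation at a nonzero lag $z\ge0$ is $\Upsilon(\theta^z)$, where
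\[
\Upsilon(v)=K_X(1+v)-K_X(1)-K_X(v),\qquad K_X(u)=\log Ee^{uX_0}.
\]
In the Gaussian case $\Upsilon$ is linear, and $\Upsilon(\theta_1^2)/\Upsilon(\theta_1)=\theta_1$. For Poisson innovations all cumulants of $X_0$ are positive, so $\Upsilon(v)/v$ is strictly increasing for $v>0$, and this ratio is less than $\theta_1$. The log--Gaussian moment estimator based on these two lags is then inconsistent. Assumption A2 holds for both laws.

\medskip
\noindent\emph{Example 2}. In Example 2 of \cite{FTR}, the operator $L_q$, $q=1,2$, has eigenvalues $\alpha_{q,1}/(j+\alpha_{q,2})$ on the first ten sine functions $\phi_j$, and vanishes on the others. The reciprocals of these eigenvalues are affine in $j$. So the four hyperparameters are smooth functions of the eigenvalues for $\phi_1$ and $\phi_2$. On the parameter set used there, A1 holds for both with $\gamma_0=0.1$ and $\gamma=0.95$.

Suppose that the counts for $\phi_1$ and $\phi_2$ are conditionally independent, and that A2 holds for both. The proof of Lemma \ref{l2}(iii) applies to the two fields jointly. If neither pair of eigenvalues is in $\mathcal{E}$, the delta method gives root--$\cN$ asymptotically normal estimators of the hyperparameters, and root--$\cN$ estimators of $L_1,L_2$ in operator norm. The values simulated in \cite{FTR} give the pairs $(5/13,15/22)$ and $(5/18,15/32)$. By unique factorization, neither is in $\mathcal{E}$.

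\section{Concluding remarks}

Under A1--A2 and outside $\mathcal{E}$, the correlation of a separable spatial autoregression can be estimated at the parametric rate from Poisson counts, with no model for the innovations. On the line this is false at low intensity.

Theorem \ref{th1} establishes an attainable rate. The constants of the construction are far too large for practical use, and we claim neither efficiency nor uniformity in $\theta$. The argument rests on (\ref{link}), and so does not cover a nonseparable $L_3$ or unknown eigenvectors. We do not know whether $\mathcal{E}$ can be removed for $d=2$, or whether a high intensity restores the parametric rate for $d=1$.

\section*{Appendix. Proofs of Lemmas \ref{l1}--\ref{l3}}

Let $X^{(r)}_z$ be the sum (\ref{model}) restricted to $j\in[0,r)^d$. The omitted coefficients have absolute sum at most $C\gamma^r$. By Jensen's inequality,
\begin{equation}\label{jensen}
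E\exp\sum_jw_j|\eps_j|\le b(p)^{\sum_jw_j/p}\qquad\text{if }0\le w_j\le p\text{ for all }j .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $Y=(N_z)_l$ with $1\le l\le M$. Since $\mathrm{Re}\,\zeta_z\le-1/4$,
\[
|1+\tau\zeta_zY|^2\le V:=1-\tau Y/2+\tau^2Y^2,\qquad V\ge15/16 .
\]
The function $q_l(x)=E[V^2\mid X_z=x]$ is a polynomial in $e^x$ that is bounded away from zero. So $\log q_l$ has a finite Lipschitz constant $C_\tau$ on $\mathbb{R}$. By Jensen's inequality and the expansion of $V^4$, uniformly in $\ell$,
\[
Eq_l(X_z^{(\ell)})^2\le1-2\tau Ee^{lX_z^{(\ell)}}+C\tau^2\le e^{-c\tau}
\]
for small $\tau$. Fix such a $\tau$.

The variables $X_z^{(\ell)}$, $z\in B$, are independent. For $B'=B\setminus W$, the Cauchy--Schwarz inequality gives
\[
E\prod_{z\in B'}q_{l_z}(X_z)\le e^{-c\tau\#B'/2}\Big(E\exp\Big(2C_\tau\sum_{z\in B'}|X_z-X_z^{(\ell)}|\Big)\Big)^{1/2}.
\]
For large $\ell$, (\ref{jensen}) with $p=1$ bounds the last factor by $\exp(CC_\tau\gamma^\ell\#B')$. Fix $\ell$ so that the right side is at most $e^{-c\tau\#B'/4}$.

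Next, $E[(N_z)_l^4\mid X]\le Ce^{4M|X_z|}$. By (\ref{jensen}), the fourth moments of $(N)_{k+W}$ and $N_0(N)_{k+W}$ are at most $e^{C(m+\#W)}$. Another application of the Cauchy--Schwarz inequality gives, for $\Phi=\Phi_W$ and for $\Phi=N_0\Phi_W$,
\[
(E|\Phi|^2)^{1/2}\le\exp\big(C(m+\#W)-c_2Am\big),
\]
with $C$ and $c_2$ independent of $A$.

The statistic $\Phi$ depends on the sites of $[0,2C_1m]^d$. It is a sum of at most $2^{Am}$ factorial monomials, with coefficients of modulus at most one. By (\ref{mom}),
\[
|\mathrm{Cov}(\Phi,\Phi^x)|\le e^{C(A+1)m}\gamma^{|x|/2},\qquad|x|>4C_1m .
\]
For a large $C'$ depending on $A$, the sum over $|x|>C'm$ is at most $C_Ae^{-2c_2Am}$. Each of the $O(m^d)$ remaining terms is at most $E|\Phi|^2$. The factor $m^{d/2}$ is absorbed by taking $C_2=C+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
By (\ref{mob}),
\[
\sum_{U\subset S\subset B}c_Sf(k+S)(N)_{k+S}=\sum_{V\subset B\setminus U}\Delta_Vf(k+U)\,\Phi_{U\cup V}.
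\]
Since $[U]+2[V]\ge[U\cup V]$, the level $m$ coordinates of $Tf$ have absolute sum at most
\begin{equation}\label{sum}
|f|_*\,e^{am}\sum_{k,B}\sum_{W\subset B}3^{\#W}\eta_m^{[W]}\,|E\Phi_W| .
\end{equation}
At a retained level, the same bound holds for $(\widehat T-T)f$, with $E\Phi_W$ replaced by the centered average of the translates of $\Phi_W$. That average has $L^2$ norm at most $C\cN^{-1/2}\nu(\Phi_W)$.

Insert the bound of Lemma \ref{l1} in (\ref{sum}). There are polynomially many $W$ with $\#W<s$, and by (\ref{const}) the others satisfy $\sum_W(3e^{C_2})^{\#W}\eta_m^s\le1$. By the choice of $A$, the sum (\ref{sum}) is at most $|f|_*e^{-2m}$ times a polynomial in $m$, hence at most $C|f|_*e^{-m}$.

For (T1), there are at most $e^{C(r+1)^d}$ configurations with $r(k)=r$. By (\ref{mom}) and (\ref{jensen}), $\nu((N)_k)$ and $\nu(N_0(N)_k)$ obey a bound of the same form. After weighting, their total is $O(e^{-r})$. In particular, the coordinates of $Tf$ dropped by $\cA_n$ have total size $O(|f|_*e^{-c\sqrt n})$.

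This proves (i). It also shows that the tails of $Tf$, of $\sqrt\cN(\widehat T-T)f$ and, by (\ref{link}), of $\sqrt\cN\xi_\cN$ are small in probability, uniformly in $n$ and in $|f|_*\le1$. It therefore suffices to prove (ii) and (iii) for finitely many coordinates. For (ii) this is immediate, since each coordinate involves finitely many values of $f_\cN$.

For (iii), a real linear combination of finitely many coordinates of $\xi_\cN$ is the average of the translates of a fixed polynomial $\Phi$ in the counts. By (\ref{link}), $E\Phi=0$. Realize the counts by evaluating independent unit Poisson processes at $e^{X_z}$, and let $\Phi^{(r)}$ be obtained by using $X^{(r)}$ instead. A count then changes with probability $O(\gamma^r)$. Fourth moments are bounded, so $\|\Phi-\Phi^{(r)}\|_{L^2}\le C\gamma^{r/4}$.

The translates of $\Phi^{(r+1)}-\Phi^{(r)}$ are $O(r)$--dependent. Their centered average, multiplied by $\sqrt\cN$, thus has $L^2$ norm at most $Cr^{d/2}\gamma^{r/4}$, which is summable in $r$. For each $\Phi^{(r)}$ we use the central limit theorem for stationary, finitely dependent random fields with finite variance \cite{Rosen}. Letting $r\to\infty$ proves (iii).
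\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
Let $\vt$ be a point of $\Theta_m$ nearest to $\theta$. On the cube $[c_1m,C_1m]^d$ we have $\vt^z=\theta^z(1+O(m^{-5}))$. So the block of $(\vt,\omega)$ has the two stated properties, provided it exists.

Put $y_z=\omega|\theta^z|/2\pi$, and let $\|y\|_{\mathbb{Z}}$ be the distance from $y$ to the integers. Call a site of the cube \emph{good} if $2\pi y_z\le m/2$ and $\|y_z\|_{\mathbb{Z}}>1/M$. At a good site, some $l\le M$ has $\|ly_z\|_{\mathbb{Z}}\ge1/3$, that is, $\cos(l\omega\theta^z)\le-1/2$. For large $m$ a good site is therefore active for $(\vt,\omega)$. Some residue class modulo $\ell$ contains a fraction at least $\ell^{-d}$ of the good sites. It thus suffices to show that the number of good sites, divided by $m$, tends to infinity uniformly in $\omega\in\Omega_m$.

Consider the lattice lines parallel to $e_1$ whose other coordinates lie in $[c_1m,2c_1m]$. There are about $(c_1m)^{d-1}$ of them. At $z_1=0$ each has $e^{m/2-1}\le2\pi y_z\le e^{m+3}$. By the choice of $c_1$ and $C_1$, the sites of these lines at which $y_z$ lies in a fixed compact subset of $(0,\infty)$ belong to the cube, once $m$ is large.

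\emph{The case $d\ge3$.} Each line contains a site with $\gamma_0/2<y_z\le1/2$, which is good. This gives at least $cm^2$ good sites.

\emph{The case $d=2$, with $\log|\theta_1|/\log|\theta_2|$ irrational.} As $z_2$ varies, $\log y_z$ equidistributes modulo $\log(1/|\theta_1|)$, uniformly in $\omega$. For each fixed integer $j\ge1$, the number of sites on our lines with $y_z\in[j+1/4,j+3/4]$ is therefore
\[
(1+o(1))\,\frac{c_1m}{\log(1/|\theta_1|)}\,\log\frac{4j+3}{4j+1}.
\]
These sites are good, and the sum of the logarithms over $j$ diverges.

\emph{The remaining case.} Let $\mathcal{E}_0$ be the set of $\beta\in(1,1/\gamma_0]$ for which some $y>0$ has $\|y\beta^j\|_{\mathbb{Z}}\le1/M$ for all large $j$. For such a $\beta$, let $p_j$ be the integer nearest to $y\beta^j$. Then
\[
|p_{j+2}-p_{j+1}^2/p_j|\le(1+\beta)^2/M+o(1)\le1/4+o(1).
\]
So two consecutive terms, taken far enough out, determine all later terms, and hence determine $\beta=\lim p_{j+1}/p_j$. Thus $\mathcal{E}_0$ is countable.

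Suppose $\beta=1/|\theta_1|\notin\mathcal{E}_0$, and let $A'$ be any integer. Each $y\in[1,\beta]$ has infinitely many $j\ge0$ with $\|y\beta^j\|_{\mathbb{Z}}>1/M$. These are open conditions on $y$. By compactness, there is $j_0$ such that each $y\in[1,\beta]$ has at least $A'$ such $j\le j_0$. For large $m$, every one of our lines then contains $A'$ good sites. The same argument applies with the two directions exchanged.

We may therefore take for $\mathcal{E}$ the set of $\theta$ such that $1/|\theta_1|$ and $1/|\theta_2|$ both lie in $\mathcal{E}_0$, and $\log|\theta_1|/\log|\theta_2|$ is rational.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.
\bibitem{Chamberlain} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.
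\bibitem{Cox} Cox, D. R. (1955). Some statistical methods connected with series of events. \emph{J. R. Stat. Soc. B} 17, 129--164.
\bibitem{DDW} Davis, R. A., Dunsmuir, W. T. M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} 87, 491--505.
\bibitem{DST} Dedecker, J., Samson, A. and Taupin, M.-L. (2014). Estimation in autoregressive model with measurement error. \emph{ESAIM Probab. Stat.} 18, 277--307.
\bibitem{DAW} Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. \emph{J. R. Stat. Soc. B} 71, 467--485.
\bibitem{FTR} Fr\'{\i}as, M. P., Torres-Signes, A. and Ruiz-Medina, M. D. (2018). Spatial Cox processes in an infinite-dimensional framework. arXiv:1811.11139.
\bibitem{GLL} Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21.
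\bibitem{Hannan} Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145.
\bibitem{HPJ} Hellmund, G., Proke\v{s}ov\'a, M. and Jensen, E. B. V. (2008). L\'evy-based Cox point processes. \emph{Adv. Appl. Probab.} 40, 603--629.
\bibitem{Ichimura} Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.
\bibitem{LM} Le Gland, F. and Mevel, L. (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. \emph{Math. Control Signals Systems} 13, 63--93.
\bibitem{MSW} M{\o}ller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. \emph{Scand. J. Stat.} 25, 451--482.
\bibitem{PV} Pedeli, X. and Varin, C. (2020). Pairwise likelihood estimation of latent autoregressive count models. \emph{Stat. Methods Med. Res.} 29; arXiv:1805.10865.
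\bibitem{PSS} Peres, Y., Schlag, W. and Solomyak, B. (2000). Sixty years of Bernoulli convolutions. In \emph{Fractal Geometry and Stochastics II}, 39--65. Birkh\"auser.
\bibitem{Pisot} Pisot, C. (1938). La r\'epartition modulo 1 et les nombres alg\'ebriques. \emph{Ann. Scuola Norm. Sup. Pisa} 7, 205--248.
\bibitem{Rosen} Ros\'en, B. (1969). A note on asymptotic normality of sums of higher-dimensionally indexed random variables. \emph{Ark. Mat.} 8, 33--43.
\bibitem{RM} Ruiz-Medina, M. D. (2011). Spatial autoregressive and moving average Hilbertian processes. \emph{J. Multivariate Anal.} 102, 292--305.
\bibitem{WG} Waagepetersen, R. and Guan, Y. (2009). Two-step estimation for inhomogeneous spatial point processes. \emph{J. R. Stat. Soc. B} 71, 685--702.
\bibitem{Zeger} Zeger, S. L. (1988). A regression model for time series of counts. \emph{Biometrika} 75, 621--629.
\end{thebibliography}
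\end{document}
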